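\documentclass[12pt]{amsart}
\usepackage{amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\ii}{\mathrm i}
\newcommand{\eps}{\varepsilon}
\newcommand{\AF}{\mathfrak A_\theta}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title[The index of an AF embedding]{The Jones index of a
Pimsner--Voiculescu embedding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Pimsner--Voiculescu construction places an irrational rotation
algebra inside an AF algebra with a unique trace, and so produces a
subfactor $N\subset M$ of the hyperfinite II$_1$ factor. We ask for its
index. For an explicit symmetric version of the construction, which
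satisfies the usual estimates, we find the index for every irrational
$\theta=[a_1,a_2,\ldots]$. It is $1$ if $\sum 1/a_n$ diverges. It is $2$
if the series converges, and then $M$ is the crossed product of $N$ by
the flip. Two weaker results apply to other versions. The usual
estimates alone force the index to be finite when
$\liminf a_n<\infty$. Under three structural hypotheses on the
connecting maps, $N=M$ for almost every $\theta$.
\end{abstract}

\maketitle

\section{Introduction}

How much of an AF algebra is taken up by a rotation algebra embedded in
it? Let $\theta=[a_1,a_2,\ldots]\in(0,1)$ be irrational, with convergents
$p_n/q_n$. Pimsner and Voiculescu \cite{PV} showed that the shift and
clock matrices attached to the convergents can be made to converge in
norm inside the Effros--Shen algebra $\AF$. The limits $U,V$ generate a
copy of the rotation algebra $A_\theta$. (See \cite{Sch} for the later
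history of AF embeddings.) Brown \cite{Br} used their estimates to
approximate spectra at the rate $1/q_{n-1}$, and showed that this rate is
sharp when the $a_n$ are bounded. His proof of sharpness counts the
eigenvalues of the matrix models. Our starting point is to count their
entries.

\medskip
{\noindent\bf Observation}: The monomials $U^jV^k$ are orthonormal for
the trace, and on the order of $q_{n-1}^2$ of them lie close to the $n$th
finite dimensional subalgebra of $\AF$. That subalgebra has dimension at
most $2q_n^2$. So when the $a_n$ are bounded, $A_\theta$ should fill a
definite fraction of $\AF$.
\medskip

This fraction can be measured. The weak closures of $A_\theta$ and $\AF$
in the tracial representation are II$_1$ factors $N\subset M$, and one
can ask for the Jones index $[M:N]$ \cite{Jo}. For the version of the
construction written out in section 3, our main result is
\[
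[M:N]=\begin{cases}1&\text{if }\sum_n 1/a_n=\infty,\\
2&\text{if }\sum_n 1/a_n<\infty.\end{cases}
\]
Thus for almost every $\theta$, and for all $\theta$ of bounded type, this
embedding has weakly dense range. In the remaining cases exactly one
unitary has to be added, and it implements the flip $U\mapsto U^*$,
$V\mapsto V^*$.

The series arises as follows. Each matrix model has a reflection
symmetry. The connecting maps respect the reflections except on a part of
the space whose relative size is about $1/a_n$. If these defects are
summable, the reflections converge to an element of $M$ orthogonal to $N$.
Most of our work goes into the converse: if the defects are not summable,
then no nonzero element of $M$ is orthogonal to $N$.

The construction involves choices. Long cycles are cut into shorter ones
by Berg's technique \cite{Be}, and one must decide where and how gradually
to cut. We use symmetric cuts, with the same norm estimates as those
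quoted in \cite[Theorem 3.1]{Br}. The accounts in \cite{PV} and
\cite[Chapter VI]{Da} make their own choices, and we do not claim the
formula above for those. The results of the last section are less precise
but do not depend on our choices.

We know of no earlier computation of this index. The closest results
concern other AF embeddings of $A_\theta$, in which the index is built in.
Bratteli and Kishimoto \cite{BK} proved that the crossed product by the
flip is AF, which gives an embedding of index two; see also \cite{ER}.
Elliott and Niu \cite{EN} obtain AF algebras by adjoining spectral
projections of the generators, which gives index one. Indices of
inductive limit inclusions are usually computed from commuting squares
\cite{PP} or from localized endomorphisms \cite{CS}, but neither structure
is given here. The idea of deducing surjectivity from the absorption of a
Markov chain appears in the scattering theory of K\"ummerer and Maassen
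\cite{KM}.

Section 2 fixes notation and records two elementary lemmas.

Section 3 gives the construction and describes the diagonals of its
matrices by a Markov chain.

Section 4 contains the main theorem.

Section 5 treats more general embeddings. There we turn the Observation
into an inequality, and give hypotheses under which $N=M$ for almost
every $\theta$.

\section{Preliminaries}

As in \cite{Br}, $p_0=0$, $p_1=q_0=1$ and $q_1=a_1$. Put
$\eta_n=|q_n\theta-p_n|$. We use the following standard facts \cite{Kh}:
\begin{gather}
p_{n+1}q_n-p_nq_{n+1}=(-1)^n,\qquad q_{n+2}\ge 2q_n,\qquad
\sum_{m\ge n}\frac1{q_m}\le\frac4{q_n},\label{cf1}\\
\frac1{q_n+q_{n-1}}<\eta_{n-1}<\frac1{q_n},\qquad
\dist(d\theta,\Z)\ge\eta_{n-1}\quad(0<|d|<q_n).\label{cf2}
\end{gather}

The Effros--Shen algebra $\AF$ \cite{ES} is the inductive limit of
$B_n=M_{q_{n-1}}(\C)\oplus M_{q_n}(\C)$. The first summand goes once into
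$M_{q_{n+1}}(\C)$. The second goes once into $M_{q_n}(\C)$ and $a_{n+1}$
times into $M_{q_{n+1}}(\C)$. We call the summands of $B_n$ its
\emph{short} and \emph{long} blocks. There is a unique tracial state
$\tau$. It gives the minimal projections of the short and long blocks the
values $\eta_n$ and $\eta_{n-1}$, so the long block has trace greater than
$1/2$.

Let $M$ be the II$_1$ factor generated by $\AF$ in the GNS representation
of $\tau$. We write $\dist_2$ for distance in the norm
$\|x\|_2=\tau(x^*x)^{1/2}$, and $E_B$ for the trace preserving expectation
onto a subalgebra $B$.

\begin{lem}\label{central}
If $f_n\in B_n'\cap M$ are projections and $x\in M$, then
$\tau(xf_n)-\tau(x)\tau(f_n)\to0$.
\end{lem}

\begin{proof}
Every weak limit point of $(f_n)$ is central, hence scalar.
\end{proof}

For a finite row $Z=(Z_k)$ with entries in $M$, put
$\|Z\|_2^2=\sum_k\|Z_k\|_2^2$. A conditional expectation, applied
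entrywise, increases neither $\|Z\|$ nor $\|Z\|_2$.

\begin{lem}\label{rows}
Let $Z,Z'$ be rows and $Y$ a scalar matrix, all of norm at most one. Then
\begin{align*}
\|ZYZ^*-Z'YZ'^*\|_2&\le2\|Z-Z'\|_2,\\
\|ZYZ^*-Z'YZ'^*\|_1&\le(\|Z\|_2+\|Z'\|_2)\,\|Z-Z'\|_2 .
\end{align*}
\end{lem}

\begin{proof}
Write the difference as $(Z-Z')YZ^*+Z'Y(Z-Z')^*$ and use H\"older's
inequality.
\end{proof}

\section{The Construction and Its Markov Chain}

Let $X_n=\Z/q_n\Z$ and $H_n=\ell^2(X_n)$, with basis $(\delta_k)$. We call
the elements of $X_n$ \emph{sites}, and
$\xi_n(k)=kp_n/q_n\in\R/\Z$ the \emph{position} of $k$. The matrix models
are
\[
u_n\delta_k=\delta_{k-1},\qquad v_n\delta_k=e^{2\pi\ii\xi_n(k)}\delta_k.
\]
Put $U_n=u_{n-1}\oplus u_n$ and $V_n=v_{n-1}\oplus v_n$ in $B_n$. The
matrix units of the long block of $B_n$ are $e^n_{jk}$, and
$e^n_k=e^n_{kk}$.

Fix $n\ge4$. Whenever we discuss the passage from $n$ to $n+1$ we
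abbreviate
\[
r=q_{n-1},\quad q=q_n,\quad a=a_{n+1},\quad Q=q_{n+1}=aq+r,\quad
h=\lfloor a/2\rfloor .
\]
Cut the circle $\R/Q\Z$ at the $2a$ points $\pm\nu q/2$, $1\le\nu\le a$,
and group the pieces into the sets
\[
\Lambda_\nu=\{(\nu-1)q/2\le|t|<\nu q/2\}\quad(\nu\le a),\qquad
\Lambda_{a+1}=[aq/2,\,aq/2+r].
\]
The points at distance less than $r/4$ from a cut form its \emph{window}.
Outside the windows let $w_\nu$ be the indicator function of
$\Lambda_\nu$. For $|t|<r/4$ and $\nu\le a$ put
\begin{align*}
w_\nu(\nu q/2+t)=w_{\nu+1}(-\nu q/2+t)&=c(t):=
\tfrac12\big(1+\ii e^{2\pi\ii t/r}\big),\\
w_\nu(-\nu q/2+t)=w_{\nu+1}(\nu q/2+t)&=s(t):=1-c(t),
\end{align*}
and let the other functions vanish in these two windows. The $w_\nu$ are
continuous, and $|c(t)|=|s(-t)|=\cos(\pi/4+\pi t/r)$.

We regard $w_\nu$ as a function on $\R$, supported in $(-Q/2,Q/2)$ if
$\nu\le a$ and in $(0,Q)$ if $\nu=a+1$. Define
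$W_\nu=W_{n,\nu}:H_n\to H_{n+1}$ for $\nu\le a$, and
$W_{a+1}:H_{n-1}\to H_{n+1}$, by
\[
W_\nu\delta_k=\sum_{j\equiv k\ (q)}w_\nu(j)\delta_j,\qquad
W_{a+1}\delta_k=\sum_{j-hq\equiv k\ (r)}w_{a+1}(j)\delta_j .
\]
The connecting map $B_n\to B_{n+1}$ is
\begin{equation}\label{connect}
y\oplus x\longmapsto x\oplus\Big(W_{a+1}yW_{a+1}^*+
\sum_{\nu\le a}W_\nu xW_\nu^*\Big),
\end{equation}
and we treat it as an inclusion. The next theorem is essentially that of
Pimsner and Voiculescu. We check it for these particular maps.

\begin{thm}\label{PV}
The operator $W=(W_1,\ldots,W_{a+1})$ is unitary, and
\[
\|U_{n+1}-U_n\|<\frac{2\pi}{q_{n-1}},\qquad
\|V_{n+1}-V_n\|<\frac{\pi}{q_{n-1}}+\frac{4\pi}{q_n}.
\]
Moreover $\|U_{n+1}-U_n\|_2\le11(q_{n-1}q_n)^{-1/2}$.
\end{thm}

\begin{proof}
Let $G(t)=\left(\begin{smallmatrix}c(t)&s(t)\\
s(t)&c(t)\end{smallmatrix}\right)$, extended to be constant on either side
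of $[-r/4,r/4]$. Its eigenvectors are constant, and on this interval its
eigenvalues are $1$ and $\ii e^{2\pi\ii t/r}$. So $G(t)$ is unitary and
$\|G(t)-G(t-1)\|<2\pi/r$.

Up to endpoints, $\Lambda_\nu$ covers $\R/q\Z$ once for $\nu\le a$, and
$\Lambda_{a+1}$ covers $\R/r\Z$ once. Hence $W$ matches basis vectors with
basis vectors, with one exception. For each integer $j=\nu q/2+t$ in a
window, it maps a pair of basis vectors into the span of $\delta_j$ and
$\delta_{j-\nu q}$ by the matrix $G(t)$. Thus $W$ is unitary.

The operator $u_{n+1}W-W(u_n^{\oplus a}\oplus u_{n-1})$ is obtained from
$W$ by replacing $w_\nu(j)\delta_j$ with
$(w_\nu(j)-w_\nu(j-1))\delta_{j-1}$. Since $n\ge4$ we have
$r/2+1\le\min(q/2,r)$, so the windows stay disjoint when lengthened by
one. The operator is therefore a direct sum of zero and at most
$a(r/2+2)$ matrices $G(t)-G(t-1)$. Its norm is less than $2\pi/r$ and its
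rank is at most $3ar$. As $3ar\eta_n\le3r/q$, both estimates for $U_n$
follow.

By \eqref{cf1},
\begin{equation}\label{pos}
\begin{split}
\xi_{n+1}(j)-\xi_n(j)&=(-1)^n\frac{j}{qQ},\\
\xi_{n+1}(j)-\xi_{n-1}(j-hq)&=\frac{(-1)^n}{r}\Big(h-\frac{aj}{Q}\Big).
\end{split}
\end{equation}
We have $|j|<Q/2$ on the support of $w_\nu$ for $\nu\le a$, and
$|j-Q/2|<3r/4$ on the support of $w_{a+1}$. On these supports the two
differences are therefore at most
\begin{equation}\label{move}
\frac1{2q}\qquad\text{and}\qquad\frac1{2r}+\frac{3a}{4Q}
\le\frac1{2r}+\frac3{4q},
\end{equation}
respectively. Now $v_{n+1}W-W(v_n^{\oplus a}\oplus v_{n-1})$ is a direct
sum of blocks of size at most two. Bounding each block by the sum of the
norms of its columns gives $\pi/r+5\pi/(2q)$.
\end{proof}

So $U_n\to U$ and $V_n\to V$ in norm, $UV=e^{2\pi\ii\theta}VU$, and
\begin{equation}\label{rate}
\|U-U_n\|\le\frac{8\pi}{q_{n-1}},\qquad
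\|U-U_n\|_2\le\frac{C}{\sqrt{q_{n-1}q_n}}
\end{equation}
with $C$ absolute. Put $N=\{U,V\}''\subset M$. Since $A_\theta$ has a
unique trace, $N$ is a II$_1$ factor with orthonormal basis $(U^jV^k)$.
For an arc $I\subset\R/\Z$ let $\chi_I\in N$ be the corresponding spectral
projection of $V$. Then $\tau(\chi_I)=|I|$ and
$U^{-k}\chi_IU^k=\chi_{I+k\theta}$.

We now define a Markov chain which moves down through the sets $X_n$. From
$j\in X_{n+1}$ it takes one of two steps.
\begin{itemize}
\item With probability $\sum_{\nu\le a}|w_\nu(j)|^2$ it takes a \emph{long
step} to $j\bmod q\in X_n$, where $j$ is represented in $(-Q/2,Q/2)$.
\item Otherwise it takes a \emph{short step} to $j-hq\bmod r\in X_{n-1}$,
where $j$ is represented in $(0,Q)$.
\end{itemize}
Each $W_\nu^*\delta_j$ is a multiple of a basis vector. So in
\eqref{connect} the diagonal entry at $j\in X_{n+1}$ is the average, over
one step of the chain, of diagonal entries of $x$ and $y$. By induction,
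for $m\ge n$:
\begin{equation}\label{chain}
\parbox{0.8\textwidth}{\em The diagonal entry of $e^n_k\in B_m$ at a site
$j\in X_{m-1}\sqcup X_m$ is the probability that the chain started at $j$
visits $k\in X_n$.}
\end{equation}
The chain goes from $0\in X_{n+1}$ to $0\in X_n$ with certainty, so
$e^m_0\le e^n_0$ for $m\ge n$.

By a \emph{site projection} of $B_m$ we mean one of its diagonal minimal
projections. Each has trace less than $1/q_m$. The one belonging to
$k\in X_{m-1}$ lies under $e^{m-1}_k$.

\begin{lem}\label{local}
Let $n\ge5$ and $k\in X_n$.
\begin{enumerate}
\item $e^n_k\le\chi_{J_k}$, where $J_k$ is the closed arc of radius
$5/q_n$ about $\xi_n(k)$.
\item $\dist_2(\chi_I,B_m)^2\le44/q_m$ for every arc $I$ and every
$m\ge6$.
\item If $I_k$ is the arc of length $1/q_n$ centered at $\xi_n(k)$, then
$\tau(e^n_k\chi_{I_k})\ge(1-12/a_{n+1})/q_n$.
\end{enumerate}
\end{lem}

\begin{proof}
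(1) By \eqref{move}, a step arriving in $X_m$ changes the position by at
most $5/(4q_m)$. By \eqref{cf1}, the chain can only reach $k$ from sites
whose positions lie in $J_k$. If $\psi\ge0$ is continuous and vanishes on
$J_k$, then \eqref{chain} gives $\tau(e^n_k\psi(V_m))=0$ for $m\ge n$. Let
$m\to\infty$.

(2) Let $p^-$ be the sum of the site projections of $B_m$ whose arcs $J_k$
lie in $I$, and $p^+$ the sum of those whose arcs meet $I$. By (1),
$p^-\le\chi_I\le p^+$. An endpoint of $I$ lies in at most $11$ arcs from
each block, so $\tau(p^+-p^-)\le44/q_m$.

(3) We may assume $a>12$. At least $a-10$ integers $j\equiv k\pmod q$
satisfy $|j|\le Q/2-5q$. From each of them the chain goes to $k$ with
certainty, so $e^{n+1}_j\le e^n_k$. By \eqref{pos} and (1) we also have
$e^{n+1}_j\le\chi_{I_k}$. Finally,
$\tau(e^{n+1}_j)=\eta_n>1/((a+2)q)$.
\end{proof}

The \emph{offset} of $k\in X_m$ is the integer $q_m\dist(\xi_m(k),0)$. The
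only site of offset zero is $0$, and the sites of offset one are
$\pm q_{m-1}$.

\begin{lem}\label{absorb}
For every $\eps>0$ there is a $D$ with the following property. If $n\ge4$
and $m\ge n+D$, then the chain started at a site of $X_m$ of offset at
most $5$ visits $0\in X_n$ with probability at least $1-\eps$.
\end{lem}

\begin{proof}
Start in $X_{n+1}$, for an arbitrary large $n$, with offset $z\ge1$. By
\eqref{move}, the offset after a long step is at most $zq/Q+1/2$, hence at
most $z$. After two long steps it is less than $z/2+1$. After a short
step it is at most
\[
\frac rQ\Big(z+\frac{3a}4\Big)+\frac12<\frac{z+3a/4}{a+1}+\frac12
\le\frac z2+\frac78 .
\]
So the offset never increases, and if $z\ge2$ it decreases within two
steps. After eight steps it is at most one. It now suffices to prove that
from $\pm q\in X_{n+1}$ the chain reaches offset zero within three steps
with probability at least $1/100$.

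Suppose $a\ge2$. A long step leads to $0$. If $a\ge3$ no short step is
possible. If $a=2$ then $h=1$, the representatives in $(0,Q)$ are $q$ and
$q+r$, and a short step also leads to $0$. So in this case one step always
suffices.

Suppose $a=1$, so that $h=0$ and $\pm q\equiv\mp r\pmod Q$. A long step
takes $\pm q$ to $\mp q_{n-1}\in X_n$. A short step takes $-q$ to $0$, and
takes $q$ to $q_{n-2}\in X_{n-1}$. Put $\lambda_n=q_n/q_{n-1}$. At both
sites the probability of a long step is
\[
\cos^2\big(\tfrac\pi2(\tfrac52-\lambda_n)\big)\qquad
(3/2\le\lambda_n\le5/2),
\]
and it is $0$ for smaller and $1$ for larger $\lambda_n$.

Start at $-q$. If $\lambda_n<2$, the step is short with probability at
least $1/2$. If $\lambda_n>2$, the step is long with probability at least
$1/2$, and $a_n\ge2$. So, whatever the value of $a$, from $-q$ we reach
zero within two steps with probability at least $1/2$.

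Start at $q$. If $\lambda_n\ge8/5$, then with probability at least
$\cos^2(9\pi/20)>1/50$ we move to $-q_{n-1}\in X_n$, and the previous
paragraph applies. If $\lambda_n<8/5$, then with probability at least
$1/2$ we move to $q_{n-2}\in X_{n-1}$, and
$\lambda_{n-1}=1/(\lambda_n-1)>5/3$. If $a_{n-1}\ge2$, one more step
suffices. Otherwise $\lambda_{n-2}<3/2$, so the next step is short and
leads to $q_{n-4}\in X_{n-3}$. Then $\lambda_{n-3}>2$, so $a_{n-3}\ge2$
and the third step leads to $0$.
\end{proof}

The next lemma says that a definite part of $e^n_0$ nearly belongs to $N$.

\begin{lem}\label{core}
For every $\eps>0$ there is a $\gamma>0$ such that for each $n\ge5$ some
arc $I$ satisfies
\[
\gamma/q_n\le|I|\le1/q_n,\qquad
\|(1-e^n_0)\chi_I\|_2\le\eps\|\chi_I\|_2 .
\]
\end{lem}

\begin{proof}
Take $D$ from Lemma \ref{absorb} for the tolerance $\eps^2/22$, and put
$A=12/\eps^2$. Let $m$ be the first index $\ge n$ with $a_{m+1}\ge A$, or
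$n+D+1$ if that is smaller. Then $q_m\le(A+1)^{D+1}q_n$. Let $I$ be the
arc of length $1/q_m$ centered at $0$. We must show that
$\tau((1-e^n_0)\chi_I)\le\eps^2/q_m$.

If $a_{m+1}\ge A$, this follows from Lemma \ref{local}(3) and
$e^m_0\le e^n_0$. Otherwise $m=n+D+1$. By Lemma \ref{local}(1), $\chi_I$
lies under the sum of the site projections of $B_m$ of offset at most $5$.
There are at most $22$ of these. By \eqref{chain} and Lemma \ref{absorb},
each such projection $p$ satisfies $\tau((1-e^n_0)p)\le\eps^2/(22q_m)$.
\end{proof}

Our last lemma finds a copy of an earlier long block concentrated near the
site $0$. Here $\tr_l$ is the tracial state of $B_l$ given by the
normalized trace of the long block.

\begin{lem}\label{copy}
Let $b\ge1$ and $L<q_{n-1}/2$ be integers. Suppose that
$q_l\le9^{-b}L<q_{l+1}$ with $l\ge4$, and put $P=\sum_{|k|\le L}e^n_k$.
There is a projection $f\in B_l'\cap B_n$ such that
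$\tau(xf)=\tr_l(x)\tau(f)$ for $x\in B_l$, and
\[
\tau(f)\ge\frac{\tau(P)}{6\cdot9^b},\qquad
\tau(f(1-P))\le(3/4)^b\,\tau(f).
\]
\end{lem}

\begin{proof}
Put $\nu_0=\lfloor9^{-b}L/q_l\rfloor$, so that $1\le\nu_0\le a_{l+1}$. In
the long block of $B_n$ let
\[
f=\sum_{\nu\le\nu_0}S_\nu S_\nu^*,\qquad
S_\nu=W_{n-1,1}\cdots W_{l+1,1}W_{l,\nu}.
\]
By \eqref{connect}, $f$ commutes with $B_l$ and
$\tau(xf)=\tr_l(x)\tau(f)$. Also
$\tau(f)/\tau(P)=\nu_0q_l/(2L+1)\ge9^{-b}/6$.

Represent sites by integers of least absolute value. The diagonal of
$\sum_{\nu\le\nu_0}W_{l,\nu}W_{l,\nu}^*$ is a measure on $X_{l+1}$
supported in $|k|\le\nu_0q_l\le9^{-b}L$. The diagonal of $f$ is obtained
from it by successive random moves from $X_m$ to $X_{m+1}$, in which $k$
goes to $j\equiv k\pmod{q_m}$ with probability $|w_1(j)|^2$.

In such a move the integer $k$ stays put with probability at least $1/2$,
and with certainty if $|k|\le q_m/4$. The only alternative is a jump to
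$k\pm q_m$, which multiplies $|k|$ by at most $3$. After staying put twice
in succession we have $|k|\le q_m/2\le q_{m+2}/4$, so $k$ never changes
again. Hence, with probability at least $1-(3/4)^b$, there is no jump
after the first $2b$ moves. In that event the final site satisfies
$|k|\le L$.
\end{proof}

\section{Computing the Index}

The \emph{flip} is the automorphism of $N$ sending $U$ to $U^*$ and $V$ to
$V^*$.

\begin{thm}\label{main}
Let $\theta=[a_1,a_2,\ldots]$ be irrational, and let $N\subset M$ be the
subfactor given by the construction of section 3.
\begin{enumerate}
\item If $\sum1/a_n=\infty$, then $N=M$.
\item If $\sum1/a_n<\infty$, then $M=N\oplus NF$ for a self-adjoint
unitary $F$ implementing the flip. Thus $M\cong N\rtimes\Z/2\Z$ and
$[M:N]=2$.
\end{enumerate}
\end{thm}

\begin{proof}[Proof of (1)]
Suppose $N\ne M$, and choose $x\in M$ with $0<\|x\|\le1$ and $E_N(x)=0$.
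We will show that $\sum q_{n-1}/q_n<\infty$. This suffices because
$q_{n-1}/q_n\ge1/(2a_n)$.

Put $x_n=E_{B_n}(x)$ and $\Delta_n=x_{n+1}-x_n$, so that
$\sum\|\Delta_n\|_2^2\le1$. Choose $b$, then $\kappa$, then $\eps>0$ with
\[
2(3/4)^{b/2}\le\frac{\|x\|_2}4,\qquad
\kappa=\frac{\|x\|_2}{2\sqrt{6\cdot9^b}},\qquad
54\eps\le\frac{\kappa^2}{16}.
\]
Below, $n$ is large and $C$ denotes constants which may depend on these
choices but not on $n$ or $m$. Let $L=\lfloor\eps q_{n-1}\rfloor$ and
$P=\sum_{|k|\le L}e^n_k$. Write $Px_nP=\sum y_{jk}e^n_{jk}$, let
$Y=(y_{jk})$, and put
\[
\sigma_n^2=\frac{\|Px_nP\|_2^2}{\tau(P)}=
\frac1{2L+1}\sum_{j,k}|y_{jk}|^2 .
\]
We estimate $\sigma_n$ from both sides.

\emph{A lower bound.} Take $l$ and $f$ from Lemma \ref{copy}. Since
$q_{l+1}>9^{-b}L$, we have $n-l\le D$ for a constant $D$. Apply Lemma
\ref{central} to the units of the long blocks. As these have trace greater
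than $1/2$, we get $\tr_l(x_l^*x_l)\to\|x\|_2^2$. Therefore, for large $n$,
\begin{align*}
\|Px_lP\|_2\ge\|fPx_lPf\|_2&\ge\|x_lf\|_2-2\|(1-P)f\|_2\\
&\ge\tfrac12\|x\|_2\,\tau(f)^{1/2}\ge\kappa\,\tau(P)^{1/2}.
\end{align*}
It follows that
\begin{equation}\label{lower}
(\kappa-\sigma_n)\,\tau(P)^{1/2}\le\|x_n-x_{n-D}\|_2 .
\end{equation}

\emph{An upper bound.} Take $I$ from Lemma \ref{core} and put $g=\chi_I$.
Since $2L<q_{n-1}$ and $|I|\le1/q_n<\eta_{n-2}$, \eqref{cf2} shows that the
arcs $I+k\theta$, $|k|\le L$, are disjoint. Hence the rows
\[
Z=(U^{-k}g)_{|k|\le L},\qquad Z'=(e^n_{k0}\,g)_{|k|\le L}
\]
are both contractions. Put $\omega_n^2=\|Z\|_2^2=(2L+1)\tau(g)$, and note
that $\|Z'\|_2\le\omega_n$. As $e^n_{k0}=U_n^{-k}e^n_0$, \eqref{rate} and
Lemma \ref{core} give
\[
\|Z-Z'\|_2\le(8\pi\eps+\eps)\,\omega_n\le27\eps\,\omega_n .
\]
Since $e^n_{0k}x_n^*e^n_{j0}=\overline{y_{jk}}\,e^n_0$, we have
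\[
\tau(x_n^*Z'YZ'^*)=\sum_{j,k}|y_{jk}|^2\,\tau(e^n_0g)
\ge\tfrac12\sigma_n^2\omega_n^2 .
\]
By Lemma \ref{rows}, the element $\zeta=ZYZ^*$ of $N$ satisfies
\begin{equation}\label{test}
|\tau(x_n^*\zeta)|\ge\big(\tfrac12\sigma_n^2-54\eps\big)\,\omega_n^2 .
\end{equation}

On the other hand, $\zeta$ is close to the later algebras $B_m$. For
$m\ge n$ and $|k|\le L$, \eqref{rate} and Lemma \ref{local}(2) give
\[
\dist_2(U^{-k}g,B_m)\le\frac{8\pi L}{q_{m-1}}\|g\|_2+
\Big(\frac{44}{q_m}\Big)^{1/2}\le C\,2^{-(m-n)/4}\|g\|_2 .
\]
Here we used $\|g\|_2^2\ge\gamma/q_n$ and \eqref{cf1}. Lemma \ref{rows},
applied to $Z$ and $E_{B_m}(Z)$, shows that
$\dist_2(\zeta,B_m)\le C\,2^{-(m-n)/4}\omega_n$. Now $\tau(x^*\zeta)=0$,
$x=x_n+\sum_{m\ge n}\Delta_m$, and $\Delta_m$ is orthogonal to $B_m$. So
\[
|\tau(x_n^*\zeta)|\le C\omega_nd_n,\qquad\text{where }
d_n=\sum_{m\ge n}2^{-(m-n)/4}\|\Delta_m\|_2 .
\]
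Comparing with \eqref{test}, we obtain
\begin{equation}\label{upper}
\big(\tfrac12\sigma_n^2-54\eps\big)\,\omega_n\le Cd_n .
\end{equation}

\emph{Conclusion.} Both $\tau(P)$ and $\omega_n^2$ are at least
$C^{-1}q_{n-1}/q_n$. If $\sigma_n\le\kappa/2$ we use \eqref{lower}.
Otherwise $\frac12\sigma_n^2-54\eps\ge\kappa^2/16$ and we use
\eqref{upper}. In either case
\[
\frac{q_{n-1}}{q_n}\le C\big(\|x_n-x_{n-D}\|_2^2+d_n^2\big).
\]
The first terms on the right have sum at most $D$. The sequence $(d_n)$ is
the convolution of an $\ell^1$ sequence with an $\ell^2$ sequence, so it is
square summable. Hence $\sum q_{n-1}/q_n<\infty$.
\end{proof}

\begin{proof}[Proof of (2)]
Let $F_n\in B_n$ be the reflection $\delta_k\mapsto\delta_{-k}$ in both
blocks. It conjugates $U_n$ and $V_n$ to their adjoints. Suppose that
$j\in\Lambda_\nu$, with $\nu\le a$, lies outside the windows. Then so does
$-j$, and $W_\nu\delta_{\pm j}=\delta_{\pm j}$. Hence $F_n$ and $F_{n+1}$
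agree on $\delta_j\in H_{n+1}$. They also agree on the short block of
$B_{n+1}$.

At most $4ar$ sites of $X_{n+1}$ lie in a window or in $\Lambda_{a+1}$. So
the support of $F_{n+1}-F_n$ has trace at most $4ar\eta_n\le4/a_n$.
Consequently $\|F_m-F_n\|_2^2\le16\sum_{l\ge n}1/a_l$ for $m>n$, and $F_n$
converges strongly to a self-adjoint unitary $F$ implementing the flip.

The element $y=E_N(F)$ satisfies $UyU=y$. The moduli of its Fourier
coefficients are thus invariant under translation by $(2,0)$, so $y=0$.
Therefore $N_1=N\oplus NF$ is a von Neumann algebra, isomorphic to the
crossed product of $N$ by the flip. It remains to prove that $N_1=M$. In
the estimates below $n\to\infty$, so that $a_n\to\infty$.

Let $S$ be the set of integers in $[r/4,\,q/2-r/4]$, so that
$|S|=q/2-o(q)$. For $k\in S$ and $\nu\le a$, the vector $W_\nu\delta_k$ is
$\delta_{k+(\nu-1)q/2}$ if $\nu$ is odd and $\delta_{k-\nu q/2}$ if $\nu$
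is even. In both cases the translation does not depend on $k$. Hence
\[
e^n_{k-d,k}=U_{n+1}^d\,e^n_k\qquad(k,\ k-d\in S).
\]
For $|d|\le q$, the second estimate in \eqref{rate} gives
$\|U^d-U_{n+1}^d\|_2^2\le C/a_{n+1}$. Lemma \ref{local}(3) gives
$\sum_k\|e^n_k-\chi_{I_k}\|_2^2\le24/a_{n+1}$. So for each $d$,
\[
\sum_{k:\ k,\,k-d\in S}\|e^n_{k-d,k}-U^d\chi_{I_k}\|_2^2\le C/a_{n+1}.
\]
Summing over the at most $q$ relevant values of $d$, and averaging over
$k$, we find $k_0\in S$ with
\[
\sum_{j\in S}\dist_2(e^n_{jk_0},N)^2=o(1).
\]
Next, $e^n_{-j,k_0}=F_ne^n_{jk_0}$, and
$\sum_j\|(F_n-F)e^n_{jk_0}\|_2^2\le\|F_n-F\|_2^2=o(1)$. So
$\sum_{j\in-S}\dist_2(e^n_{jk_0},N_1)^2=o(1)$. Only $o(q)$ sites $j$ lie
outside $S\cup-S$, and for each of them $\|e^n_{jk_0}\|_2^2<1/q$.

Thus the row $Z=(e^n_{jk_0})_{j\in X_n}$ satisfies
$\|Z-E_{N_1}(Z)\|_2=o(1)$. Every contraction in the long block of $B_n$
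has the form $ZYZ^*$, and the short block has trace $q_{n-1}\eta_n=o(1)$.
By Lemma \ref{rows}, the unit ball of $B_n$ lies within $o(1)$ of $N_1$ in
the norm $\|\cdot\|_2$. As the $B_n$ increase, they are all contained in
$N_1$.
\end{proof}

\begin{rem}{\em Which case occurs.}
The series diverges whenever $a_n$ does not tend to infinity. This covers
almost every $\theta$ and every quadratic irrational. The index is also
$1$ for $\theta=[1,2,3,4,\ldots]$, while it is $2$ for
$\theta=[1,4,9,16,\ldots]$. In all cases $N'\cap M=\C$, since the flip is
outer.
\end{rem}

\begin{rem}{\em Rigidity.}
In case (1), two unital endomorphisms of $\AF$ which agree on $U$ and $V$
are equal. Indeed, both preserve the unique trace, so they extend to
normal endomorphisms of $M=\{U,V\}''$.
\end{rem}

\begin{rem}{\em The flip appears only in the weak closure.}
In case (2) the unitary $F$ is not in $\AF$. The projection $(1+F)/2$ has
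trace $1/2$, whereas the projections of $\AF$ have traces in
$\Z+\theta\Z$. Note that $F$ commutes with the almost Mathieu operators
$U+U^*+\lambda(V+V^*)$. In this case the splitting of the matrix models
into even and odd parts survives in $M$, although it is not present in
$N$.
\end{rem}

\section{General Embeddings}

We finish with two results which do not use the symmetry of the cuts or
the shape of the windows. The first makes the Observation precise. Its
proof is a trace comparison of the kind used by Ramanathan and Steger
\cite{RS} to bound the density of Gabor frames.

\begin{thm}\label{count}
Let $M$ be a II$_1$ factor with an increasing sequence of finite
dimensional unital subalgebras $B_n$ whose union is weakly dense. Let
$U,V\in M$ be unitaries with $UV=e^{2\pi\ii\theta}VU$, where $\theta$ is
irrational, and put $N=\{U,V\}''$. If unitaries $U_n,V_n\in B_n$ converge
in norm to $U,V$, then
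\[
[M:N]\le\liminf_{n\to\infty}\ \|U-U_n\|\,\|V-V_n\|\,\dim B_n .
\]
In particular, every embedding $A_\theta\subset\AF$ which satisfies the
two operator norm estimates of Theorem \ref{PV} has index at most
$320\pi^2\liminf(a_n+1)^2$.
\end{thm}

\begin{proof}
Write the left $N$-module $L^2(M)$ as $\bigoplus_iL^2(N)f_i$, where the
$f_i\in N$ are nonzero projections and $\sum\tau(f_i)=[M:N]$. Let
$\zeta_i\in L^2(M)$ correspond to $f_i$. The vectors $U^jV^kf_i$ are the
orthogonal projections onto $L^2(N)f_i$ of an orthonormal basis of
$L^2(N)$. Hence the vectors $U^jV^k\zeta_i$ form a Parseval frame for
$L^2(M)$. If $E_n$ is the projection onto $L^2(B_n)$, it follows that
\[
\dim B_n=\sum_{i,j,k}\|E_nU^jV^k\zeta_i\|^2 .
\]
Put $\alpha_n=\|U-U_n\|$ and $\beta_n=\|V-V_n\|$. These are positive,
because $U$ and $V$ have infinite spectrum. Since
$U_n^jV_n^kE_n\zeta_i\in L^2(B_n)$,
\[
\|(1-E_n)U^jV^k\zeta_i\|\le(|j|\alpha_n+|k|\beta_n)\|\zeta_i\|+
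\|(1-E_n)\zeta_i\| ,
\]
and the last term tends to zero. Passing from Riemann sums to an integral,
we obtain for each $i$
\begin{multline*}
\liminf_n\ \alpha_n\beta_n\sum_{j,k}\|E_nU^jV^k\zeta_i\|^2\\
\ge\|\zeta_i\|^2\iint_{|s|+|t|\le1}\big(1-(|s|+|t|)^2\big)\,ds\,dt
=\tau(f_i).
\end{multline*}
Now sum over $i$. For the last assertion use $\alpha_n\le8\pi/q_{n-1}$,
$\beta_n\le20\pi/q_{n-1}$ and $\dim B_n\le2q_n^2$.
\end{proof}

\begin{rem}{\em The rate does not determine the index.}
Let $\theta=[1,1,1,\ldots]$. The tower $(B_n)$ has the same Bratteli
diagram as the tower $\mathrm{alg}(1,e_1,\ldots,e_n)$ of Jones projections
with parameter $4\cos^2(\pi/5)$, so we may identify the two. The shift
$e_i\mapsto e_{i+1}$ maps $B_n$ into $B_{n+1}$, and its range in $M$ has
index $4\cos^2(\pi/5)$ \cite{Jo}. Compose it with the embedding of section
3. The new generators are still within $O(1/q_n)$ of $B_n$, and by Theorem
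\ref{main} they generate a subfactor of index $4\cos^2(\pi/5)$.
\end{rem}

Now let the connecting maps \eqref{connect} be given by arbitrary unitaries
$W=(W_1,\ldots,W_{a+1})$, and keep the rest of the notation of section 3.
Consider the following hypotheses, with a constant $K$ independent of $n$.
\begin{enumerate}
\item[(H1)] $\|U_{n+1}-U_n\|$ and $\|V_{n+1}-V_n\|$ are at most
$K/q_{n-1}$, and $\|v_{n+1}W_\nu-W_\nu v_n\|\le K/q_n$ for $\nu\le a$.
\item[(H2)] The range of $W_{a+1}$ is supported on at most $Kq_{n-1}$
consecutive sites.
\item[(H3)] There is an interval $J\subset\Z$ with
$q_{n+1}-Kq_n\le|J|\le q_{n+1}$ such that $e^{n+1}_j\le e^n_j$ for
$j\in J$.
\end{enumerate}
They hold for the maps of section 3, and they do not prescribe the
location of the cuts or the shape of the windows.

\begin{thm}
Assume (H1)--(H3). Suppose that every block $(A,1,A')$ of positive
integers occurs infinitely often in the continued fraction of $\theta$, as
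is the case for almost every $\theta$. Then $N=M$.
\end{thm}

\begin{proof}
The statement about almost every $\theta$ follows from the ergodicity of
the Gauss map. Fix $A$, and let $n\to\infty$ along a sequence with
$a_{n-1}=A$, $a_n=1$ and $a_{n+1}\to\infty$.

We first show that the diagonal of the long block of $B_n$ nearly lies in
$N$. By \eqref{pos}, the circle can be partitioned into arcs $I_k$ of
length $1/q_n$, $k\in X_n$, so that $\xi_{n+1}(j)\in I_k$ whenever
$j\in J$ and $j\equiv k\pmod{q_n}$. Let $\chi'_k$ be the spectral
projection of $V_{n+1}$ for $I_k$. By (H3),
\[
\sum_k\tau(e^n_k\chi'_k)\ge|J|\eta_n\to1 .
\]
Treating the ranges of $W_{a+1}$ and of the other $W_\nu$ separately, (H1)
gives $\|V_{m+1}-V_m\|_2^2\le2K^2/(q_{m-1}q_m)$ for all $m$. Hence
$q_n\|V-V_{n+1}\|_2\to0$.

Let $\mu$ be the joint spectral measure, in the trace vector, of left
multiplication by $V$ and right multiplication by $V_{n+1}$. Its first
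marginal is Lebesgue measure. By Chebyshev's inequality its two
coordinates differ by $o(1/q_n)$ in probability. So they lie in the same
arc $I_k$ with probability tending to one, which means that
$\sum_k\tau(\chi_{I_k}\chi'_k)\to1$. Together the two limits give
\begin{equation}\label{diag}
\sum_k\|e^n_k-\chi_{I_k}\|_2^2\to0 .
\end{equation}

Let $f\in B_{n-1}'\cap B_n$ be the range projection of the isometry
$H_{n-2}\to H_n$. Since $q_n\le(A+2)q_{n-2}$, the trace of $f$ is bounded
below along our sequence. By (H2), $f\le P=\sum_{k\in S}e^n_k$ for an
interval $S$ with $q_{n-2}\le|S|\le Kq_{n-2}$. In particular
$\tau(P)\le K\tau(f)$. By \eqref{diag}, some $k_0\in S$ satisfies
$\dist_2(e^n_{k_0},N)=o(\|e^n_{k_0}\|_2)$. We also have
$e^n_{kk_0}=U_n^{k_0-k}e^n_{k_0}$ and $\|U-U_n\|\le4K/q_{n-1}$. So the row
$Z=(e^n_{kk_0})_{k\in S}$ satisfies
\[
\|Z-E_N(Z)\|_2\le\big(4K^2/A+o(1)\big)\,\tau(P)^{1/2}.
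\]

Suppose that $\|x\|\le1$ and $E_N(x)=0$. The contraction
$y=E_{B_{n-1}}(x)f$ lies in $PB_nP$, so it has the form $ZYZ^*$. By Lemma
\ref{rows},
\[
|\tau(x^*y)|\le\big(8K^2/A+o(1)\big)\,K\tau(f).
\]
By Lemma \ref{central}, $\tau(x^*y)=\|x\|_2^2\,\tau(f)+o(1)$. Therefore
$\|x\|_2^2\le8K^3/A$. Since $A$ is arbitrary, $x=0$.
\end{proof}

\end{document}
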